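# Invisible Emission Densities for Ring Tomography with Coupled Positron Range and Angle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shepp and Vardi proposed to correct maximum likelihood reconstruction for positron range and photon angle by building both effects into the detection probabilities $p(b,d)$. We show, for a planar ring without timing information, that there are laws of range and angle for which neither this correction nor any other can succeed.

We construct such a law, the same at every point and in every direction, in which the range and the departure from 180° are both arbitrarily small and the departure is nearly normally distributed. The range is a specially chosen function of the angle. Under this law two Lipschitz emission densities, which are nowhere both positive, produce identically distributed data for every number of detectors and every exposure. Any estimate therefore has an expected relative $L^1$ error of at least 100 percent on one of them.

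The failure comes from the coupling. If the same range and angle distributions are made independent, with isotropic range, the expected data of a continuous ring determine every density. We also prove uniqueness for bounded coupled laws in which the longest range and the widest deflection occur together and point the same way, under a power-law lower bound on the probability of nearby events.

## I. INTRODUCTION

In positron emission tomography an unknown density $\lambda$ emits positrons according to a Poisson process. Each positron travels a short distance and annihilates, and the two resulting photons strike a ring of detectors. Shepp and Vardi [1] describe the instrument by the probability $p(b,d)$ that an emission in box $b$ is counted in tube $d$, and they maximize the likelihood of the tube counts $n^*(d)$.

Their simulations ignore the range of the positron and take the photons to be exactly opposite. In Sections I and III of [1] they propose to absorb both effects into $p(b,d)$, allowing the law of the angle to depend on the range. We ask how far such a correction can be carried when the law is known exactly and detectors, counts, and computation are unlimited.

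Take the detector ring to be $|z|=1$ in the complex plane, and the patient circle to be $|z|\le R_0<1$. (In [1], $R_0=1/\sqrt2$.) For an emission at $z$, draw a uniform angle $\theta$ and, independently, a pair $(\eta,\beta)$ from a known law $G$, where $\eta$ is complex and $|\beta|<\pi/2$. The positron annihilates at $z+e^{i\theta}\eta$, and the photons leave in the directions
$$\theta\pm(\pi/2-\beta).\tag{1.1}$$
Thus $|\eta|$ is the range, $2|\beta|$ is the departure from 180°, and the momentum of the pair is proportional to $e^{i\theta}\sin\beta$. The pairs $(\eta,\beta)$ and $(-\eta,-\beta)$ describe the same physics. We always assume $|\eta|\le\rho$ with $R_0+\rho<1$.

A ray from $w$ in direction $\alpha$ meets the ring at polar angle $\alpha+\arcsin\operatorname{Im}(we^{-i\alpha})$. Writing $x+iy=e^{-i\theta}z+\eta$, we find that the chord joining the two detections has normal direction $\theta+m$ and signed distance $\sin a$ from the center, where $|a|<\pi/2$ and
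$$\begin{aligned}
a&=\beta+\tfrac12[\arcsin(x\cos\beta+y\sin\beta)+\arcsin(x\cos\beta-y\sin\beta)],\\
m&=\tfrac12[\arcsin(x\cos\beta+y\sin\beta)-\arcsin(x\cos\beta-y\sin\beta)].
\end{aligned}\tag{1.2}$$

The chords form a Poisson process whose mean measure $\lambda^*$ depends linearly on $\lambda$. For any division of the ring into detectors, the $n^*(d)$ are independent Poisson variables with means $\lambda^*(d)$. We call a signed density $f$ *invisible* if $f^*=0$.

In Sections II and III we construct the following example.

**(A)** *Let $0<R\le R_0$, $0<\epsilon<1-R_0$, and integers $k,N\ge1$ be given. There is a law $G$ with $|\eta|\le\epsilon$, $|\beta|\le\epsilon$, and*
$$\eta=-\sqrt{1-R^2}\,\tan\beta,\tag{1.3}$$
*for which the invisible radial $C^k$ functions supported in $|z|\le R$ form a space of dimension at least $N$. The law of $\beta$ is symmetric and is within $\epsilon$, in total variation, of a normal law. If $\eta$ is replaced by an isotropic displacement with the same law of $|\eta|$, independent of $\beta$, then no nonzero finite signed measure on the patient circle is invisible.*

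A lower bound follows at once. Let $\lambda_1,\lambda_2$ be the positive and negative parts of an invisible $f\ne0$. They are Lipschitz, and $\lambda_1^*=\lambda_2^*$, so they have equal totals. Any estimate $\hat\lambda$ has the same distribution under both, and hence
$$\max_{i=1,2}E_{\lambda_i}\int|\hat\lambda-\lambda_i|\ \ge\ \tfrac12\int|\lambda_1-\lambda_2|\ =\ \int\lambda_1 .\tag{1.4}$$
The estimate $\hat\lambda=0$ attains this bound. The bound holds even if the chords are observed exactly, and it holds at every exposure, since $f$ may be multiplied by any constant.

In Section IV we prove the complementary statement.

**(B)** *Suppose $|\eta|\le\rho$ and $0\le\beta\le\beta_0$, where $0<\beta_0<\pi/2$. Suppose also that for some $L$ and all small $\delta>0$,*
$$P\big(|\eta-\rho|+\beta_0-\beta\le\delta\big)\ge\delta^L.\tag{1.5}$$
*Then $\lambda^*$ determines $\lambda$ among finite signed measures on the patient circle. If $\eta$ is isotropic and independent of $\beta$, then (1.5) may be replaced by $P(\beta_0-\beta\le\delta)\ge\delta^L$.*

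Condition (1.5) covers the simplest laws suggested in [1]. For instance, it holds if the range is uniform on a disk and the angle is uniform on a symmetric interval whose width is a Lipschitz nondecreasing function of the range.

Without range and angle, smooth densities can be estimated at polynomial rates in the number of counts [2]. The two effects are customarily treated as separate blurs [3], [4]. A fixed convolution cannot annihilate a compactly supported function, so that description gives no warning of (A). For one fixed angle and no range, the data are integrals over circular arcs, akin to the transforms studied in [5]. We know of no earlier uniqueness or nonuniqueness theorem for a random angle in the exact geometry (1.2).

The closest earlier examples concern line integrals with a positive weight. Boman [6] found a smooth weight with a null function, and Goncharov and Novikov [7] found a continuous rotation-invariant one. Smooth rotation-invariant weights [8] and analytic weights [9] give uniqueness. The weights in [6], [7] vary with position. In (A) the medium is homogeneous and isotropic, and every emission is detected.

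Our construction uses the standard reduction of an equation with a fixed singularity to a Wiener–Hopf equation [10], [11]. The new ingredients are the coupling (1.3), which creates the singularity, and a symmetric probability law that gives it positive index. The proof of (B) works from the outside inward, one angular harmonic at a time, as in Cormack [12]. It borrows the choice of a maximal term from Wiman–Valiron theory.

We do not claim that any isotope obeys the law in (A). That law has a small atom at $\beta=0$, and its displacement points against the momentum of the pair. Statement (B) gives no rate of convergence and does not cover every angle law. We do not treat three-dimensional arrays or time-of-flight data.

## II. REDUCTION TO A CONVOLUTION EQUATION

Assume (1.3), and use
$$\xi=\frac{R\tan\beta}{\sqrt{1-R^2}}\tag{2.1}$$
in place of $\beta$. Let the law of $\xi$ be proportional to a unit mass at $0$ plus $\nu(\xi)\,d\xi$. Here $\nu\ge0$ is even, of class $C^{2k+2}$, and supported in $|\xi|<\xi_1$, where $\xi_1$ is a small constant depending only on $R$.

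For a radial source the direction of the chord is uniform and independent of its signed distance $\sigma=\sin a$. It therefore suffices to take $\theta=0$ and make the distribution of $\sigma$ vanish. In this section $x+iy$ denotes the point of emission, so that $x$ in (1.2) is replaced by $x+\eta$.

For $y=0$, (1.2) reads
$$x=\sigma-\big(\sqrt{1-\sigma^2}-\sqrt{1-R^2}\big)\tan\beta.\tag{2.2}$$
Thus $x=\pm R$ gives $\sigma=\pm R$ for every small $\beta$. At these two points range and angle cancel exactly.

In general, $\sigma$ is analytic in $(x,y^2,\beta)$, equals $x$ at $\beta=0$, and satisfies
$$\partial\sigma/\partial\beta\,\big|_{\beta=0}=\sqrt{1-x^2}-\sqrt{1-R^2}.$$
Hence
$$\sigma=x+\beta\big[(R^2-x^2)Q_1(x,\beta)+y^2Q_2(x,y^2,\beta)\big],\tag{2.3}$$
with $Q_1,Q_2$ analytic, $Q_1(x,0)>0$ for $|x|\le R$, and $Q_2(x,y^2,0)=0$.

Parametrize the disk $|z|<R$ by
$$x=R\tanh X,\qquad y=v\sqrt{R^2-x^2},\qquad |v|<1,$$
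and put $Q=Q_1+v^2Q_2$. Then (2.3) gives $\sigma=R\tanh S$, where
$$S=X+\Delta(x,v,\xi),\qquad \Delta=\frac12\log\frac{1+\beta(R-x)Q}{1-\beta(R+x)Q}.\tag{2.4}$$
For $\xi_1$ small, $\Delta$ is analytic on $|x|\le R$, $|v|\le1$, $|\xi|\le\xi_1$, with $|\Delta|\le\frac12$ and $\partial\Delta/\partial\xi>0$. So the image of $\nu(\xi)\,d\xi$ under $\Delta$ has a density $\kappa(x,v,\cdot)$, and $\kappa$ is $C^{2k+2}$ in all its variables.

Write the radial source as $f(t)$, where $t=1-|z|^2/R^2=(1-v^2)\operatorname{sech}^2X$. The area element is $R^2\operatorname{sech}^3X\,dX\,dv$. The density of $S$ is therefore a constant times $\operatorname{sech}^3S\,[Af+Kf](u)$, where $u=\operatorname{sech}^2S$ and
$$Af(u)=\int_{-1}^1f\big((1-v^2)u\big)\,dv,\tag{2.5}$$
$$Kf(u)=\int_{-1}^1\!\int\kappa(x,v,S-X)\Big(\frac{\cosh S}{\cosh X}\Big)^3f\big((1-v^2)\operatorname{sech}^2X\big)\,dX\,dv.\tag{2.6}$$
The right side of (2.6) is even in $S$, because $\nu$ is even and $\sigma$ changes sign with $(x,\beta)$. We must solve
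$$Af+Kf=0\quad\text{on }(0,1].\tag{2.7}$$

We first find the form of $K$ as $u\to0$. By (2.2) and (2.3),
$$1-2R\beta Q_1(R,\beta)=\frac{\partial\sigma}{\partial x}\Big|_{x=R,\,y=0}=\frac1{1+\xi}.$$
So (2.4) gives
$$\ell:=e^{2\Delta(R,v,\xi)}=\frac{1+\xi}{1-\gamma v^2},\qquad \gamma=\gamma(\xi)=2R\beta(1+\xi)Q_2(R,0,\beta).$$
Here $\gamma(0)=0$, and we may assume $|\gamma|\le\frac12$. Set $f(t)=0$ for $t>1$ and define
$$K_0f(u)=\int_{-1}^1\!\int\nu(\xi)\,\ell^{3/2}f\big((1-v^2)\ell u\big)\,d\xi\,dv.\tag{2.8}$$

The substitution $v'=v\sqrt{(1-\gamma)/(1-\gamma v^2)}$ maps $[-1,1]$ onto itself, with
$$1-v'^2=\frac{1-v^2}{1-\gamma v^2},\qquad dv'=\frac{\sqrt{1-\gamma}}{(1-\gamma v^2)^{3/2}}\,dv.$$
It shows that $K_0=AC$ exactly, where
$$Cf(t)=\int\nu(\xi)\frac{(1+\xi)^{3/2}}{\sqrt{1-\gamma(\xi)}}\,f\big((1+\xi)t\big)\,d\xi.\tag{2.9}$$

Put $s=k+1$ and $D=t\,d/dt$. Let $\mathcal H$ be the Hilbert space with norm
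$$\|f\|^2=\int_0^1|t^{-s}f(t)|^2\,\frac{dt}t.$$
We defer to Appendix I the proof that $Cf$ and $(K-K_0)f$ are $C^{k+1}$ on $(0,1]$ and that, for $0\le j\le k+1$,
$$|D^jCf(t)|\le c\,t^s\|f\|,\qquad |D^j(K-K_0)f(t)|\le c\,t^{s+1}\|f\|.\tag{2.10}$$

We next remove $A$ by Abel inversion. Let $A_1$ be (2.5) with the additional weight $\sqrt{1-v^2}$. The operator $AA_1$ is an integral of dilations by factors in $[0,1]$, and by the beta integral it multiplies $t^j$ by $\pi/(j+1)$. A measure on $[0,1]$ is determined by its moments, so $AA_1g(t)=\pi\int_0^1g(rt)\,dr$. Thus $AA_1(1+D)g=\pi g$ whenever $g$ and $Dg$ are bounded and continuous. It follows that (2.7) holds if
$$f+Cf+Ef=0,\qquad E=\pi^{-1}A_1(1+D)(K-K_0).\tag{2.11}$$

The operator $A_1$ commutes with $D$ and preserves bounds by positive powers of $t$. Hence $|D^jEf|\le c\,t^{s+1}\|f\|$ for $j\le k$. This has two consequences.

1. By the Arzelà–Ascoli theorem in the variable $\log t$, $E$ is compact on $\mathcal H$.
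2. Every solution of (2.11) in $\mathcal H$ is $C^k$ on $(0,1]$, with $f^{(j)}(t)=O(t^{k+1-j})$ for $j\le k$. So $f(1-|z|^2/R^2)$, extended by zero, is $C^k$ on the whole plane.

It remains to make (2.11) have solutions. We use the following theorem of Krein [10]. If $w\in L^1(\mathbb R)$ and $\Psi(\tau)=1+\int w(Y)e^{i\tau Y}dY$ has no real zero, then
$$F\mapsto F+\int_0^\infty w(\,\cdot-Y)F(Y)\,dY$$
is Fredholm on $L^2(0,\infty)$. Its index, the dimension of the kernel minus the codimension of the range, is minus the winding number of $\Psi$ about $0$ as $\tau$ increases.

The substitution $f(t)=t^sF(-\log t)$ puts $I+C$ in this form, with
$$\Psi(\tau)=1+\int\nu(\xi)W(\xi)(1+\xi)^{i\tau}d\xi,\qquad W(\xi)=\frac{(1+\xi)^{s+3/2}}{\sqrt{1-\gamma(\xi)}}.\tag{2.12}$$
The function $W$ is real and analytic, satisfies $W(0)=1$, and does not depend on $\nu$.

Adding the compact operator $E$ does not change the index. So if $\Psi$ has winding number $-2N$, then (2.11) has at least $2N$ independent solutions. They may be taken real, since the operators are real.

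## III. CHOICE OF $\nu(\xi)$

Since $\nu$ must be even and narrow, (2.12) is nearly real, and it can wind only by passing close to zero. We arrange that every such passage is clockwise. Write $\hat g(\omega)=\int g(\zeta)e^{i\omega\zeta}d\zeta$.

Choose a real $B\in C_c^\infty(\mathbb R)$ such that $1+B$ has exactly $2N$ zeros, at each of which
$$B'\ne0,\qquad B''/B'>0.\tag{3.1}$$
It is enough to let $1+B$ dip below zero $N$ times, crossing zero with negative second derivative on the way down and positive second derivative on the way up.

These properties survive perturbations that are uniformly small together with two derivatives. After multiplying the inverse Fourier transform of $B$ by a wide even cutoff, we may therefore assume instead that $B=\hat g$, where $g\in C_c^\infty$ and $g(-\zeta)=\overline{g(\zeta)}$.

Let $P_J$ be the density of a sum of $J$ independent uniform variables on $[-1,1]$. Take $J\ge2k+4$ even, and so large that $P_J>0$ on the support of $g$. By the local central limit theorem we may also require $P_J$ to be within $\epsilon/3$ of a normal law in total variation. Put
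$$\nu_0(\zeta)=\Lambda P_J(\zeta)+2\operatorname{Re}\big[g(\zeta)e^{-iM\zeta}\big].\tag{3.2}$$
This function is even and $C^{2k+2}$. Fix $\Lambda$ so large that two conditions hold for every $M$: that $\nu_0\ge0$, and that the probability law proportional to a unit mass at $0$ plus $\nu_0$ is within $\epsilon/3$ of $P_J$.

Consider the real even function
$$\Phi(\omega)=1+\hat\nu_0(\omega)=1+\Lambda\Big(\frac{\sin\omega}\omega\Big)^J+B(\omega-M)+B(-\omega-M).$$
Fix $T$ such that $|B|<\frac14$ outside $(-T,T)$. Then $\Phi>\frac12$ except within distance $T$ of $\pm M$. As $M\to\infty$, $\Phi(M+\cdot)$ tends to $1+B$ in $C^2[-T,T]$.

By (3.1) we can therefore fix $M$ so large that $\Phi$ has exactly $4N$ real zeros, all simple, and at each of them
$$\frac{\omega\,\Phi''(\omega)}{2\,\Phi'(\omega)}>W'(0).\tag{3.3}$$
The left side is even in $\omega$, so the negative zeros are included.

Now let $\nu(\xi)=\delta^{-1}\nu_0(\xi/\delta)$. Then
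$$\Psi(\omega/\delta)=1+\int\nu_0(\zeta)W(\delta\zeta)\exp\big[i\omega\delta^{-1}\log(1+\delta\zeta)\big]d\zeta.$$
One integration by parts gives $|\Psi(\omega/\delta)-1|\le c/|\omega|$, uniformly for small $\delta$. On bounded intervals, Taylor expansion gives
$$\Psi(\omega/\delta)=\Phi(\omega)+i\delta\big[\tfrac12\omega\Phi''(\omega)-W'(0)\Phi'(\omega)\big]+O(\delta^2).\tag{3.4}$$

Take small fixed intervals around the zeros of $\Phi$, and then take $\delta$ small. Outside these intervals, $\operatorname{Re}\Psi$ has the sign of $\Phi$. Inside them, by (3.3), $\operatorname{Im}\Psi$ has the sign of $\Phi'$. So $\Psi$ never vanishes. It passes below the origin when moving left and above it when moving right. It makes $4N$ clockwise half turns, and its winding number is $-2N$. By Section II, the required invisible functions exist.

The other assertions of (A) follow quickly. Both $\eta$ and $\beta$ are $O(\delta)$. By (2.1), $\beta/\delta$ converges in $C^1$ to a nonzero multiple of $\zeta=\xi/\delta$, so the law of $\beta$ is within $\epsilon$ of a normal law for small $\delta$. Near the ends of its support, $\nu_0$ is a positive multiple of $(J-|\zeta|)^{J-1}$. Hence the last sentence of (B) applies to $|\beta|$ and gives the last sentence of (A).

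*Remark:* The winding number is unchanged by small $L^1$ perturbations of $\nu$. Given (1.3), invisible densities therefore persist for all nearby $\nu$ of the kind allowed in Section II.

## IV. UNIQUENESS OF $\lambda$ GIVEN $\lambda^*$

Assume (1.5), and suppose that $\mu\ne0$ and $\mu^*=0$. Then $\mu$ has total mass zero, so it is not concentrated at the origin. Hence, for some integer $l$, the image of $e^{il\arg z}\mu(dz)$ under $z\mapsto|z|$ is nonzero on $(0,R_0]$. (We set $\arg0=0$.) Let $R>0$ now denote the largest point of its support. Let $f(dt)$ be this image measure written in the variable $t=R-|z|$, so that $0\in\operatorname{supp}f$.

We first locate the outermost chords. With $x+iy=re^{i\psi}$ in (1.2),
$$\frac{\partial a}{\partial\psi}=-\tfrac12\big[h(\sin(\psi-\beta))+h(\sin(\psi+\beta))\big],\qquad h(u)=\frac{ru}{\sqrt{1-r^2+r^2u^2}}.$$
For $0<r<1$ the function $h$ is odd with $h'>0$, so this derivative has the sign of $-\sin\psi$. Thus $a$ has a unique maximum at $\psi=0$, and the maximum is nondegenerate. Its value
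$$\bar a(r,\beta)=\beta+\arcsin(r\cos\beta)$$
has positive partial derivatives in both variables. Also $a\ge-\bar a(r,0)$.

Consider an emission at $z=R-t$. Put $\vartheta=-\theta\in[-\pi,\pi]$, $p=(\vartheta,\eta,\beta)$, and $p_0=(0,\rho,\beta_0)$, so that $x+iy=(R-t)e^{i\vartheta}+\eta$. Define a function of the chord by
$$\chi=R+\rho-\frac{\sin(|a|-\beta_0)}{\cos\beta_0}.\tag{4.1}$$
By the preceding paragraph, $\chi(t,p)\ge0$ for $0\le t\le R$, with equality only at $(0,p_0)$. Moreover $\chi(t,p_0)=t$.

Put $V(p)=\chi(0,p)$. Near $p_0$, the nondegeneracy just proved shows that $V$ is at least a positive multiple of
$$(R+\rho-r)+\psi^2+(\beta_0-\beta).$$
Since $R+\rho-r\cos\psi=R(1-\cos\vartheta)+\rho-\operatorname{Re}\eta$, it is also at least a positive multiple of
$$\vartheta^2+(\rho-\operatorname{Re}\eta)+(\beta_0-\beta).\tag{4.2}$$

On the other hand, $\chi(t,p)-t$ is analytic near $(0,p_0)$, vanishes at $p=p_0$, and is unchanged when $(\vartheta,\operatorname{Im}\eta)$ changes sign. Since $(\operatorname{Im}\eta)^2\le2\rho(\rho-\operatorname{Re}\eta)$, it is bounded by a multiple of (4.2), also for small complex $t$. Therefore
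$$\chi(t,p)=t+V(p)+t\,q(t,p),\qquad |q(t,p)|\le cV(p),\tag{4.3}$$
for complex $|t|\le t_0$ and admissible $p$ in a neighborhood $U$ of $p_0$.

For $0<r_0\le t_0/2$, use the submultiplicative norm $\|\sum b_it^i\|_0=\sum|b_i|r_0^i$. By Cauchy's estimates it is at most twice the supremum on $|t|\le t_0$. The angle $m-\vartheta$ vanishes at $p_0$ for every $t$. So, after shrinking $U$,
$$\|\chi-t\|_0\le c_1V,\qquad\|tq\|_0\le c_1r_0V,\qquad\|e^{il(m-\vartheta)}-1\|_0\le\tfrac18,\tag{4.4}$$
with $c_1$ and $U$ independent of $r_0$.

Let $Z(\tau)=\int_Ue^{-\tau V}dP$. By (1.5), $Z(\tau)\ge c\,\tau^{-L-1/2}$ for large $\tau$. Hence there are a constant $c_2\ge1$ and a sequence $\tau\to\infty$ along which
$$Z(\tau/2)\le c_2Z(\tau).\tag{4.5}$$
Otherwise $Z(2^i)$ would decrease faster than every power of $2^{-i}$. We keep $\tau$ in this sequence, and fix $r_0$ so that $32c_1c_2r_0\le1$.

Define
$$F_i=\int_{[0,r_0/2]}t^ie^{-\tau t}f(dt),\qquad \Gamma=\max_{i\ge0}r_0^{-i}|F_i|,$$
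and let $j=j(\tau)$ attain the maximum. Term-by-term integration gives
$$\Big|\int_{[0,r_0/2]}g(t)e^{-\tau t}f(dt)\Big|\le\Gamma\|g\|_0\tag{4.6}$$
for every power series $g$ of finite norm. We show in Appendix II that
$$\Gamma=e^{-o(\tau)},\qquad j=o(\tau).\tag{4.7}$$

We now integrate the function $H=\chi^je^{-\tau\chi}e^{il\varphi}$ against $\mu^*$. Here $\varphi$ is the polar angle of the midpoint of the chord, and we set $H=0$ on diameters. By rotation invariance,
$$0=\int H\,d\mu^*=\iint H(t,p)\,dP\,f(dt).\tag{4.8}$$
Outside $[0,r_0/2]\times U$, the function $\chi$ is bounded above and is at least some $c_3>0$. By (4.7), that part of (4.8) is at most $e^{-c_3\tau+o(\tau)}$ in modulus.

On $[0,r_0/2]\times U$ we have $H=e^{-\tau V}e^{-\tau t}g_p(t)$, where
$$g_p=\chi^je^{-\tau tq}e^{il(m-\vartheta)}.$$
Put $\alpha=2c_1r_0$. For large $\tau$ we have $c_1j/r_0\le c_1r_0\tau$, and so (4.4) gives
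$$\begin{aligned}
\|g_p-t^j\|_0&\le\tfrac98\big[(r_0+c_1V)^je^{c_1r_0\tau V}-r_0^j\big]+\tfrac18r_0^j\\
&\le r_0^j\big[\tfrac98(e^{\alpha\tau V}-1)+\tfrac18\big].
\end{aligned}$$
Since $\alpha\le\frac12$, convexity gives $e^{\alpha\tau V}-1\le2\alpha e^{\tau V/2}$. By (4.5) and the choice of $r_0$,
$$\int_Ue^{-\tau V}\|g_p-t^j\|_0\,dP\le\big(\tfrac9{64}+\tfrac18\big)r_0^jZ(\tau)<\tfrac12r_0^jZ(\tau).$$

Replacing $g_p$ by $t^j$ would give the contribution $F_jZ(\tau)$, whose modulus is $\Gamma r_0^jZ(\tau)$. By (4.6), the actual contribution of $[0,r_0/2]\times U$ therefore has modulus at least $\frac12\Gamma r_0^jZ(\tau)=e^{-o(\tau)}$. This contradicts (4.8) and proves uniqueness under (1.5).

Finally, let $\eta$ be isotropic and independent of $\beta$, with law $G_1$. Then $e^{i\theta}\eta$ is independent of $(\theta,\beta)$. So $\mu^*$ equals the data produced, with no range, by $\mu*G_1$, which is supported strictly inside the ring. If $\mu^*=0$, the case $\rho=0$ gives $\mu*G_1=0$. Both Fourier transforms are entire and $\hat G_1(0)=1$, so $\mu=0$. This completes the proof of (B).

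## APPENDIX I

We prove (2.10). The Cauchy–Schwarz inequality gives, for $0<u\le1$ and $|v|<1$,
$$\int_{u/e}^{eu}\big|f\big((1-v^2)u'\big)\big|\frac{du'}{u'}\le c\,u^s\|f\|.\tag{A1}$$
In (2.9), take $t'=(1+\xi)t$ as the variable of integration. The kernel against $dt'/t'$ is a $C^{2k+2}$ function of $t'/t$, supported in $[1/e,e]$. Each derivative $D$ falls on this kernel, and (A1) gives the first bound.

For the second bound, first let $S\ge1$, so that $X\ge\frac12$ in (2.6). Use $\ell=u^{-1}\operatorname{sech}^2X$ as the variable of integration. Then $\cosh S/\cosh X=\sqrt\ell$ and
$$\tanh X=\sqrt{1-\ell u},\qquad |dX|=\frac{d\ell}{2\ell\sqrt{1-\ell u}},$$
$$S-X=\tfrac12\log\ell+\log\frac{1+\sqrt{1-u}}{1+\sqrt{1-\ell u}}.$$
These expressions are analytic up to $u=0$. Thus
$$Kf(u)=\int_{-1}^1\!\int\Omega(u,v,u'/u)\,f\big((1-v^2)u'\big)\frac{du'}{u'}\,dv,\tag{A2}$$
where $\Omega(u,v,\ell)$ is $C^{2k+2}$ up to $u=0$ and is supported in $1/e\le\ell\le e$.

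Replacing $\Omega(u,v,\ell)$ by $\Omega(0,v,\ell)$ in (A2) gives exactly (2.8). For $j\le k+1$,
$$(u\,\partial/\partial u)^j\big[\Omega(u,v,u'/u)-\Omega(0,v,u'/u)\big]=O(u).$$
So (A1) proves the second bound for $u\le\operatorname{sech}^21$.

For the remaining $u$ it suffices to bound $Kf$ and $K_0f$ separately. The kernel $\Omega(0,v,u'/u)$ and (A1) handle $K_0f$. In (2.6), for $|S|\le1$, derivatives in $S$ up to order $2k+2$ fall on the kernel. They are bounded by a constant times the $L^1$ norm of the source, and hence by $c\|f\|$.

Since $Kf$ is an even function of $\tanh S$, it is a $C^{k+1}$ function of $\tanh^2S=1-u$, with the same type of bound. Indeed, if $g(x)=g_1(x^2)$ with $g\in C^2$, then $g_1'(x^2)=\frac12\int_0^1g''(rx)\,dr$. The right side is again even, and the step can be applied $k+1$ times.

## APPENDIX II

We prove (4.7). Let $|f|$ be the total variation of $f$. Since $r_0^{-i}|F_i|\le2^{-i}|f|$, the maximum $\Gamma$ is attained and $\Gamma\le2^{-j}|f|$. It is therefore enough to bound $\Gamma$ from below.

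Since $0\in\operatorname{supp}f$, there are arbitrarily small $\delta\in(0,r_0/2)$ with $f([0,\delta))\ne0$ and $f(\{\delta\})=0$. For such a $\delta$ put
$$g(t)=\sum_{i\le\delta\tau}\frac{(\tau t)^i}{i!},\qquad\text{so that}\qquad\|g\|_0\le(er_0/\delta)^{\delta\tau}.$$
The product $g(t)e^{-\tau t}$ is the probability that a Poisson variable with mean $\tau t$ is at most $\delta\tau$. It tends boundedly to $1$ for $t<\delta$ and to $0$ for $t>\delta$. So the left side of (4.6) tends to $|f([0,\delta))|>0$, and
$$\liminf_{\tau\to\infty}\tau^{-1}\log\Gamma\ge-\delta\log(er_0/\delta).$$
Letting $\delta\to0$ proves (4.7).
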